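# Topology Identification of Unweighted Directed Networks from Polylogarithmically Many Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when the graph of a network of $N$ identical single-input single-output systems is determined by its input/output behavior. For unknown real weights, van Waarde, Tesi and Camlibel showed that one must excite all nodes or measure all nodes. We show that polylogarithmically many nodes suffice for almost every directed network that is known to be unweighted. Suppose that the node transfer function is known and nonzero, and fix any sets of at least $(\log N)^{33}$ excited nodes and at least $(\log N)^{33}$ measured nodes. With probability tending to one, the transfer matrix determines a uniformly random directed graph among all unweighted directed graphs on $N$ nodes, up to relabeling the hidden nodes. The main tool is an integral formula that bounds the nuclear norm of the state-space transformation between two typical indistinguishable networks. We also determine the number of Markov parameters needed, up to a polylogarithmic factor. The results are asymptotic and do not provide an efficient reconstruction algorithm.

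## 1 Introduction

In many large networks only a few nodes can be excited or measured. A basic question in topology identification is whether experiments at these nodes can reveal how all other nodes are connected.

For networks of identical nodes, the known answers are largely negative. Gonçalves and Warnick (2008) showed that a transfer matrix does not determine network structure without further information. Paré et al. (2013) studied the necessity of full state measurement. Van Waarde et al. (2019, Thm. 5) proved that a network of $N$ identical single-input single-output (SISO) systems with unknown real weights can only be identifiable if it has $N$ independent inputs or $N$ independent outputs. Sets of indistinguishable networks are studied further by Zhou and Yin (2021) and Gill and Li (2026). Van Waarde et al. close their paper by asking how prior information on the interconnection matrix weakens such conditions.

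The simplest prior is that the network is unweighted, so that the graph is the only unknown. Existing work on this prior mainly concerns undirected graphs. Nabi-Abdolyousefi and Mesbahi (2012) use it to narrow down the graphs consistent with consensus data. Wang and Xu (2006) introduced an arithmetic approach to the generalized spectrum, which corresponds to exciting all nodes with one signal and measuring the sum of all outputs. Xiang (2026) recently proved that the generalized spectrum determines almost every undirected graph. In a different measurement model, Anandkumar et al. (2013) recover sparse random graphs from path delays among about $N^{11/12}$ nodes.

The arithmetic approach depends on symmetry. Two symmetric minimal realizations with collocated inputs and outputs are related by an orthogonal matrix, and an integer orthogonal matrix is a signed permutation. For directed networks, integrality only places the transformation in the infinite group $GL_N(\mathbb Z)$.

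The goal of this paper is to treat directed networks. Our contributions are the following.

1. We prove that almost every unweighted directed network of identical, known SISO nodes is identifiable among unweighted networks of the same size, up to relabeling, from $(\log N)^{33}$ excited and measured nodes. These nodes need not be collocated. We are not aware of an earlier result of this kind with $o(N)$ nodes.
2. For the same networks, we show that $2N\nu$ Markov parameters suffice, where $\nu$ is the relative degree of a node. With polylogarithmically many inputs and outputs, this is optimal up to a polylogarithmic factor.

The key step replaces orthogonality by an estimate. If two typical networks are indistinguishable from $k$ inputs and somewhat more outputs, then the transformation between them has average singular value at most about $\sqrt{N/k}$. Integer matrices with this property are few enough to be excluded by a union bound.

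Section 2 formulates the problem. Section 3 contains the identifiability theorem and its proof. Section 4 treats finite data, and Section 5 concludes.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm, which is the sum of the singular values. The all-ones vector is $\mathbf 1$. The submatrix of $X$ with rows in $J$ is $X_J$, and $X_{J,K}$ also restricts the columns to $K$. The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural, and $N$ is assumed to be sufficiently large.

## 2 Problem formulation

We use the homogeneous SISO model of van Waarde et al. (2019). Each node $i\in\mathcal V=\{1,\dots,N\}$ has dynamics
$$x_i(t+1)=A_0x_i(t)+B_0v_i(t),\qquad w_i(t)=C_0x_i(t).$$
The scalar transfer function $G_0(z)=C_0(zI-A_0)^{-1}B_0$ is known and nonzero. The nodes are coupled by
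$$v=Qw+Ru,\qquad y=Sw.$$
The columns of $R$ are the unit vectors $e_i$ for $i$ in a set $\mathcal I$ of *excited* nodes. The rows of $S$ are the $e_i^\top$ for $i$ in a set $\mathcal O$ of *measured* nodes. Nodes outside $\mathcal I\cup\mathcal O$ are *hidden*. The transfer matrix from $u$ to $y$ is
$$F_Q(z)=S\big(I-G_0(z)Q\big)^{-1}G_0(z)R .$$
We call $Q$ and $\bar Q$ *indistinguishable* if $F_Q=F_{\bar Q}$.

Let $\mathcal Q_N$ be either the set of all $N\times N$ matrices with entries in $\{0,1\}$, or its subset with zero diagonal. These are the directed graphs on $\mathcal V$ with and without self-loops. All results hold for both choices. Since the nodes are identical, the labels of hidden nodes can never be recovered. This motivates the following definition.

**Definition 1.** The topology $Q\in\mathcal Q_N$ is *identifiable in $\mathcal Q_N$* if every $\bar Q\in\mathcal Q_N$ that is indistinguishable from $Q$ equals $T^\top QT$ for a permutation matrix $T$ that fixes all excited and measured nodes.

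The node dynamics can be removed from the problem.

**Proposition 1.** *We have $F_Q=F_{\bar Q}$ if and only if $S(xI-Q)^{-1}R=S(xI-\bar Q)^{-1}R$ as rational matrices in $x$.*

**Proof.** The matrix $F_Q(z)$ is obtained from $S(xI-Q)^{-1}R$ by substituting $x=1/G_0(z)$. This function is nonconstant because $G_0$ is nonzero and strictly proper. $\square$

**Problem 1.** How many nodes must be excited and measured for almost every $Q\in\mathcal Q_N$ to be identifiable in $\mathcal Q_N$?

**Problem 2.** How many Markov parameters are then needed to determine $Q$?

## 3 Conditions for topological identifiability

Our main result gives a polylogarithmic upper bound for Problem 1.

**Theorem 2.** *For each $N$, fix sets $\mathcal I,\mathcal O\subseteq\mathcal V$ with at least $(\log N)^{33}$ elements each. Let $Q$ be uniformly distributed on $\mathcal Q_N$. With probability tending to one as $N\to\infty$, the topology $Q$ is identifiable in $\mathcal Q_N$, for every nonzero node transfer function $G_0$.*

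**Remark 1.** Knowing that the weights are integers would not suffice. Conjugating $Q$ by any unimodular transformation of the hidden coordinates gives an indistinguishable integer matrix. A single node does not suffice either. If $\mathcal I=\mathcal O=\{1\}$, then $Q$ and $Q^\top$ are indistinguishable, while the in-degree and out-degree of node 1 differ with probability tending to one.

The proof studies the state-space transformation $T$ between two indistinguishable networks that are both typical. The table lists the steps. A counting argument at the end removes the assumption that the second network is typical.

| Result | Conclusion |
|---|---|
| Lemma 4 | $T$ and $T^{-1}$ are integer matrices |
| Proposition 7 | $T$ has nuclear norm $o(N^{3/2})$ |
| Proposition 9 | $T$ is a signed permutation plus a matrix of small rank |
| Proposition 11 | the matrix of small rank has few nonzero rows |
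| Proposition 12 | $T$ is a permutation |

Put
$$L=\log N,\qquad k=\lceil L^{30}\rceil,\qquad k'=\lceil L^{32}\rceil .$$
Until the last paragraph of the proof, we assume that $\mathcal I$ and $\mathcal O$ are disjoint, with $|\mathcal I|=k$ and $|\mathcal O|=k'$. A property of $Q$ holds *typically* if it has probability $1-o(1)$. We introduce finitely many such properties and call $Q$ *typical* if it has all of them.

We use the following published results.

* **(T1)** (Talagrand, 1996). Let $f$ be convex and 1-Lipschitz, and let $\xi$ have independent coordinates in $[-1,1]$. Then $\mathbb P(|f(\xi)-\mathbb Ef(\xi)|\ge t)\le Ce^{-ct^2}$. In particular, $\mathbb Ef=(\mathbb Ef^2)^{1/2}+O(1)$ if $f\ge0$.
* **(T2)** (Yin et al., 1988). An $N\times N$ matrix of independent uniform signs has norm $(2+o(1))\sqrt N$ with probability $1-o(1)$.
* **(T3)** (Tropp, 2011, Thm. 2.2). Draw $X_1,\dots,X_{k'}$ uniformly without replacement from a finite family of positive semidefinite $k\times k$ matrices of norm at most $\beta$. Put $\mu=k'\lambda_{\min}(\mathbb EX_1)$. Then $\mathbb P(\lambda_{\min}(\sum_jX_j)\le\mu/2)\le ke^{-\mu/(8\beta)}$.
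* **(T4)** (Bonami, 1970). A polynomial $Y$ of degree at most two in independent uniform signs satisfies $\mathbb EY^4\le81(\mathbb EY^2)^2$.

Define the sign matrix $W=2Q-\mathbf 1\mathbf 1^\top$. By (T2), typically
$$\|W\|\le3\sqrt N.\tag{1}$$
A bar marks objects associated with a second matrix $\bar Q$.

### 3.1 Integrality of the transformation

We first show that a typical network is controllable over the integers. Related results are due to O'Rourke and Touri (2016) for real controllability and to Nguyen and Wood (2022) for surjectivity of random integer matrices. The next lemma treats all characteristics at once. Its proof is the argument of Nelson (2018), which builds on Rónyai et al. (2001).

**Lemma 3.** *Let $f_1,\dots,f_M\in\mathbb Z[x]$, with $M\le2N^2$. Suppose that each has degree at most $N$ and sum of absolute coefficients at most $2^{N^2}$. As $\lambda$ ranges over the elements of all fields, the set $\{i:f_i(\lambda)\ne0\}$ takes at most $CN^7$ values.*

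**Proof.** Let $J_1,\dots,J_n$ be the distinct sets, attained at $\lambda_1,\dots,\lambda_n$, and put $g_a=\prod_{i\in J_a}f_i$. Then $g_b(\lambda_a)\ne0$ if and only if $J_b\subseteq J_a$.

Suppose that $\sum_a\epsilon_ag_a=0$, with $\epsilon_a\in\{0,\pm1\}$ not all zero. Choose $a$ with $J_a$ minimal subject to $\epsilon_a\neq0$. Evaluation at $\lambda_a$ gives $g_a(\lambda_a)=0$, a contradiction. The $2^n$ subset sums of the $g_a$ are therefore distinct.

These sums have degree at most $MN$ and coefficients bounded by $n2^{MN^2}$. Hence $2^n\le(3n2^{MN^2})^{MN+1}$. Since $n\le2^M$, the lemma follows. $\square$

Let $\mathcal N=\mathcal V\setminus\mathcal I$, let $E$ be the matrix with rows $e_i^\top$ for $i\in\mathcal N$, and put
$$H(z)=E(zI-Q).$$

**Lemma 4.** *Typically, the columns of $(R\ \ QR\ \cdots\ Q^{N-1}R)$ generate the group $\mathbb Z^N$, and $(S,Q)$ is observable.*

**Proof.** Fix the row and column sets of a square submatrix of $xI-Q$, and let $\delta(x)$ be its determinant. Fix a set $\Omega$ of off-diagonal positions that lie outside these rows and outside these columns. Bordering the submatrix by the row and column of a position $\omega\in\Omega$ gives a minor.

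Condition on all entries outside $\Omega$. The minor for $\omega$ is then one of two polynomials, according to the value of $Q_\omega$. The two polynomials differ by $\pm\delta$, so at most one vanishes at any $\lambda$ with $\delta(\lambda)\ne0$. By Lemma 3,
$$\mathbb P\big(\text{for some }\lambda\text{ in some field, }\delta(\lambda)\ne0\text{ and all these minors vanish}\big)\le CN^72^{-|\Omega|}.\tag{2}$$

Suppose that $H(\lambda)$ does not have full row rank for some $\lambda$ in some field. Its $\mathcal N\times\mathcal N$ block then has corank $r\ge1$. Choose a nonsingular submatrix of maximal size in this block. There are at most $N^{2r}$ choices.

If $r\ge L^2$, apply (2) to the at least $r^2-r$ off-diagonal positions of the complementary block. These cases have total probability at most $\sum_{r\ge L^2}CN^{2r+7}2^{r-r^2}=o(1)$.

If $r<L^2$, extend the submatrix to a nonsingular submatrix of $H(\lambda)$ of maximal size. This adds fewer than $r$ rows and fewer than $r$ columns, so there are at most $N^{4r}$ choices in all. Some row of $H(\lambda)$ and at least $k-r$ columns in $\mathcal I$ remain unused. Apply (2) to these positions. The total probability is at most $\sum_{r<L^2}CN^{4r+7}2^{r-k}=o(1)$.

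By the Hautus test, the controllability matrix therefore typically has rank $N$ modulo every prime. Its columns then generate $\mathbb Z^N$. The same argument for $Q^\top$ and $\mathcal O$ gives observability. $\square$

Now let $Q$ be typical and let $\bar Q$ be indistinguishable from $Q$. By Proposition 1, $(Q,R,S)$ and $(\bar Q,R,S)$ realize the same transfer matrix. The first realization is minimal, and hence so is the second. There is thus a unique invertible $T$ with
$$QT=T\bar Q,\qquad TR=R,\qquad ST=S.\tag{3}$$
It satisfies $T\bar Q^jR=Q^jR$ for all $j$. If $\bar Q$ is also typical, Lemma 4 gives $T\in GL_N(\mathbb Z)$.

### 3.2 A nuclear norm bound

The matrix $T$ maps $\ker\bar H(z)$ to $\ker H(z)$ and preserves the measured coordinates. We will see that this controls $T$ on each of these kernels. To combine the information for different $z$, we write the identity as an integral over the kernels.

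Let $\mathbb D=\{z\in\mathbb C:|z|\le3\sqrt N\}$ and assume (1). Then $Q$ is within $\frac32\sqrt N$ in norm of the symmetric matrix $\frac12\mathbf 1\mathbf 1^\top$. It follows that
$$\|(zI-Q)^{-1}\|\le\frac{2}{3\sqrt N}\qquad\text{for } z\in\partial\mathbb D.\tag{4}$$
By continuity of eigenvalues, exactly one eigenvalue of $Q$ lies outside $\mathbb D$, and its modulus is at least $N/3$. Let $\Pi$ be its spectral projector, which has rank one. Since
$$I-\Pi=\frac1{2\pi\mathrm i}\oint_{\partial\mathbb D}(zI-Q)^{-1}dz,$$
we have $\|\Pi\|\le3$.

Where $H(z)$ has full row rank, define
$$\Gamma(z)=\big(H(z)H(z)^*\big)^{-1},\qquad P(z)=I-H(z)^*\Gamma(z)H(z).$$
Thus $P(z)$ is the orthogonal projector onto the $k$-dimensional space $\ker H(z)$. We write $dA$ for area measure.

**Lemma 5.** *Suppose that (1) holds and that $H(z)$ has full row rank on $\mathbb D$. Then*
$$E^\top=\frac1\pi\int_{\mathbb D}PE^\top\Gamma\,dA+\frac1{2\pi\mathrm i}\oint_{\partial\mathbb D}P(z)(zI-Q)^{-1}E^\top dz+\Pi E^\top\tag{5}$$
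*and*
$$\int_{\mathbb D}\|PE^\top\Gamma^{1/2}\|_F^2\,dA\le2\pi N.\tag{6}$$

**Proof.** We differentiate the pseudoinverse $K=H^*\Gamma$, as in Golub and Pereyra (1973). Since $\partial H/\partial\bar z=0$ and $\partial H^*/\partial\bar z=E^\top$,
$$\frac{\partial K}{\partial\bar z}=E^\top\Gamma-H^*\Gamma HE^\top\Gamma=PE^\top\Gamma.$$
Stokes' theorem gives
$$\frac1\pi\int_{\mathbb D}PE^\top\Gamma\,dA=\frac1{2\pi\mathrm i}\oint_{\partial\mathbb D}K\,dz.\tag{7}$$
On $\partial\mathbb D$ we have $H(z)(zI-Q)^{-1}E^\top=I$. Hence $K=(I-P)(zI-Q)^{-1}E^\top$ there, and substitution in (7) proves (5).

Next, multiply (7) by $E$ and take the trace. The integrand on the left becomes $\|PE^\top\Gamma^{1/2}\|_F^2$. By (4), the right side has modulus at most $2N$. This proves (6). $\square$

The next lemma uses the negative second moment identity of Tao and Vu (2010) and an incompressibility argument in the style of Rudelson and Vershynin (2008).

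**Lemma 6.** *Typically, the following statements hold.*

(i) *For all $z\in\mathbb D$, $H(z)$ has full row rank and $\operatorname{tr}\Gamma(z)\le64N/k$.*

(ii) *For all $z\in\mathbb D$ and $y\in\ker H(z)$, we have $\|y\|^2\le C(N/k')\|Sy\|^2$.*

(iii) *$\int_{\mathbb D}\|SPE^\top\Gamma^{1/2}\|_F^2\,dA\le k'L$.*

**Proof.** Fix an $N^{-2}$-net of $\mathbb D$ with $O(N^5)$ points.

*Proof of (i).* At a net point, let $d_i$ be the distance from row $i$ of $H(z)$ to the span of the other rows. This span has codimension at least $k+1$. Conditionally on the other rows, $d_i$ is a convex 1-Lipschitz function of row $i$ of $Q$. The variances of the off-diagonal entries give $\mathbb Ed_i^2\ge k/4$.

By (T1), typically $d_i\ge\sqrt k/4$ for all $i$ and all net points. At these points, $\operatorname{tr}\Gamma=\sum_id_i^{-2}\le16N/k$. In particular, all singular values of $H(z)$ are at least $\sqrt{k/(16N)}$. Singular values of $H(z)$ are 1-Lipschitz in $z$, so (i) follows on all of $\mathbb D$.

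*Kernel vectors are spread out.* Let $\eta\le1/10$ be a small constant, and let $J\subseteq\mathcal V$ satisfy $|J|\le\eta N$. Let $\Xi$ be the orthogonal projector onto $\mathbf 1^\perp$ in $\mathbb R^{J^c}$. For a fixed real unit vector $x$, the quantity $\|\Xi W_{J^c,J}x\|$ has mean square $|J^c|-1$. By (T1), it is at least $0.9\sqrt N$ with probability $1-Ce^{-cN}$.

Take a union bound over $J$ and over a $\frac1{10}$-net of the unit sphere with at most $21^{|J|}$ points. For $\eta$ small enough, and using (1), we find that typically
$$\|\Xi W_{J^c,J}x\|\ge\tfrac12\sqrt N\|x\|$$
for all such $J$ and all real $x$. The inequality then also holds for complex $x$.

Now suppose that $J\supseteq\mathcal I$, $z\in\mathbb D$ and $y\in\ker H(z)$. The rows in $J^c$ give
$$2zy_{J^c}=(\mathbf 1^\top y)\mathbf 1+W_{J^c,J}y_J+W_{J^c,J^c}y_{J^c}.$$
Applying $\Xi$ yields $\|y_J\|\le18\|y_{J^c}\|$, and therefore
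$$\|y\|^2\le325\|y_{J^c}\|^2.\tag{8}$$

Properties (1), (i) and (8) do not involve $\mathcal O$. They are invariant under relabeling $\mathcal N$, as is the distribution of $Q$. To prove (ii) and (iii), we may therefore fix a matrix $Q$ with these properties and regard $\mathcal O$ as a uniformly random $k'$-subset of $\mathcal N$.

*Proof of (ii).* At a net point $z$, let
$$J=\mathcal I\cup\{i:\|P(z)e_i\|^2>2k/(\eta N)\}.$$
Since $\operatorname{tr}P=k$, we have $|J|\le\eta N$. To each $i\in\mathcal N\setminus J$ associate the Hermitian form $y\mapsto|y_i|^2$ on $\ker H(z)$. To each other $i\in\mathcal N$ associate the zero form.

By (8), we can apply (T3) with $\beta=2k/(\eta N)$ and $\mu\ge k'/(325N)$. With probability at least $1-ke^{-cL^2}$,
$$\|Sy\|^2\ge\frac{k'}{650N}\|y\|^2\qquad\text{for all }y\in\ker H(z).$$
This typically holds at all net points.

For a general $z\in\mathbb D$ and $y\in\ker H(z)$, let $z'$ be a nearest net point. Then $H(z')y=(z'-z)Ey$, so (i) gives $\|y-P(z')y\|\le\|y\|/N$. Applying the last display to $P(z')y$ proves (ii).

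*Proof of (iii).* By (6), the expectation of the integral over the choice of $\mathcal O$ is at most $2\pi Nk'/(N-k)$. Markov's inequality completes the proof. $\square$

Define
$$\mathcal T=\{T\in GL_N(\mathbb Z):\ \|T\|_*\le N^{3/2}L^{-14},\ \ \|T^{-1}\|_*\le N^{3/2}L^{-14}\}.$$

**Proposition 7.** *If $Q$ and $\bar Q$ are typical and $T$ satisfies (3), then $T\in\mathcal T$.*

**Proof.** Let $z\in\mathbb D$ and $y\in\ker\bar H(z)$. Then $(zI-\bar Q)y\in\operatorname{im}R$, so (3) gives $Ty\in\ker H(z)$ and $STy=Sy$. By Lemma 6(ii) for $Q$,
$$\|Ty\|^2\le C(N/k')\|Sy\|^2.\tag{9}$$
We multiply identity (5) for $\bar Q$ by $T$ and estimate the three terms.

For the first term, use $\|XY\|_*\le\|X\|_F\|Y\|_F$ and the Cauchy–Schwarz inequality:
$$\int_{\mathbb D}\|T\bar PE^\top\bar\Gamma\|_*\,dA\le\Big(\int_{\mathbb D}\|T\bar PE^\top\bar\Gamma^{1/2}\|_F^2\,dA\Big)^{1/2}\Big(\int_{\mathbb D}\operatorname{tr}\bar\Gamma\,dA\Big)^{1/2}.$$
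Apply (9) to each column of $\bar PE^\top\bar\Gamma^{1/2}$. By Lemma 6(iii) for $\bar Q$, the first integral on the right is at most $CNL$. By Lemma 6(i), the second is at most $CN^2/k$. The first term thus has nuclear norm at most $CN^{3/2}\sqrt{L/k}$.

In the second term, the integrand has rank at most $k$. By (4) and (9), it has norm at most $C$. This term contributes at most $Ck\sqrt N$.

For the third term, let $y$ span the range of $\bar\Pi$. Then $x=Ty$ satisfies $Qx=\lambda x$ with $|\lambda|\ge N/3$. Hence $x=\alpha\mathbf 1+Wx/(2\lambda)$ for a scalar $\alpha$, and the last summand has norm at most $5\|x\|/\sqrt N$. It follows that $|\alpha|\ge\|x\|/(2\sqrt N)$ and
$$\|y\|\ge\|Sy\|=\|Sx\|\ge\big(\tfrac12\sqrt{k'}-5\big)\frac{\|x\|}{\sqrt N}\ge\frac{\|x\|}{\sqrt N}.$$
Thus $\|T\bar\Pi\|_*\le3\sqrt N$.

Finally, $TR=R$ gives $\|T\|_*\le\|TE^\top\|_*+k\le N^{3/2}L^{-14}$. Exchanging $Q$ and $\bar Q$ gives the bound for $T^{-1}$. $\square$

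### 3.3 Reduction to a perturbation of small rank

**Lemma 8.** *We have $|\mathcal T|\le\exp(CN^2L^{-13})$.*

**Proof.** Put $\varepsilon=L^{-14}$ and $r=\lceil\varepsilon N\rceil$. For $T\in\mathcal T$, let $T_1$ be its singular value decomposition truncated at rank $r$. Then $\|T-T_1\|\le\|T\|_*/r\le\sqrt N$, and so
$$\|T-T_1\|_F^2\le\sqrt N\,\|T\|_*\le\varepsilon N^2.$$
Write $T_1$ as the product of an $N\times r$ and an $r\times N$ matrix with entries bounded by $N^2$. Round the entries of both factors to multiples of $N^{-6}$. The resulting product $T_2$ has $N^{O(rN)}$ possible values and satisfies $\|T_1-T_2\|_F\le1$.

Let $T_3$ be obtained by rounding the entries of $T_2$ to nearest integers. As $T$ is an integer matrix, $\|T-T_3\|_F\le2\|T-T_2\|_F$. Hence $T-T_3$ is an integer matrix with squared Frobenius norm at most $5\varepsilon N^2$. It is a sum of at most $5\varepsilon N^2$ matrices $\pm e_ie_j^\top$, which leaves $N^{O(\varepsilon N^2)}$ possibilities. $\square$

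We can now take a union bound over $\mathcal T$. For undirected graphs, a related restriction to similarity matrices of small height appears in Zhao (2026).

For each $T\in\mathcal T$, fix a singular value decomposition $T=U\Sigma V^\top$ with $\sigma_1\ge\dots\ge\sigma_N$, and put $\Theta=UV^\top$. Let $b=\lceil NL^{-4}\rceil$, and let $\mathcal A$ and $\mathcal B$ consist of the first and last $b$ indices. The functions
$$f_1(X)=\|(U^\top XU)_{\mathcal A,\mathcal B}\|_F,\qquad f_2(X)=\|(V^\top XV)_{\mathcal A,\mathcal B}\|_F,\qquad f_3(X)=\frac1N\sum_{i,j}|(\Theta^\top X\Theta)_{ij}|$$
are convex and 1-Lipschitz for the Frobenius norm.

Let $W^0$ be a matrix of independent uniform signs that agrees with $W$ off the diagonal. Then $\|W-W^0\|_F\le2\sqrt N$. By (T1) and Lemma 8, typically
$$|f_a(W)-\mathbb Ef_a(W^0)|\le NL^{-6}\qquad\text{for all }T\in\mathcal T\text{ and }a=1,2,3.\tag{10}$$

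**Proposition 9.** *Let $Q$ and $\bar Q$ be typical, and let $T\in\mathcal T$ satisfy $QT=T\bar Q$. Then there is a signed permutation matrix $T_0$ with $\operatorname{rank}(T-T_0)\le CNL^{-3}$.*

**Proof.** Put $X=U^\top WU$ and $Y=V^\top\bar WV$. The equation $QT=T\bar Q$ implies
$$\operatorname{rank}(X-\Sigma Y\Sigma^{-1})\le2.\tag{11}$$

*Most singular values of $T$ are close to one.* Let $\theta=\sigma_b/\sigma_{N-b+1}$, and let $s_j$ denote the $j$-th largest singular value of a matrix. Restricting (11) to the block $(\mathcal A,\mathcal B)$ gives $\theta s_{j+2}(Y_{\mathcal A,\mathcal B})\le s_j(X_{\mathcal A,\mathcal B})$. Summing squares and using (1), we obtain
$$\theta^2\big(f_2(\bar W)^2-18N\big)\le f_1(W)^2.$$
Both $f_1(W^0)$ and $f_2(W^0)$ have mean square $b^2$, and hence mean $b+O(1)$. Thus (10) gives $\theta\le1+CL^{-2}$.

Moreover, $\prod_i\sigma_i=1$ and $N^{-2}\le\sigma_i\le N^2$. The sum of $\log\sigma_i$ over $i\notin\mathcal A\cup\mathcal B$ therefore has modulus at most $4bL$. It follows that
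$$|\sigma_i-1|\le CL^{-2}\qquad\text{for }i\notin\mathcal A\cup\mathcal B.$$
Let $\Sigma_0$ be obtained from $\Sigma$ by replacing the diagonal entries indexed by $\mathcal A\cup\mathcal B$ by one.

*The matrix $\Theta$ is close to a signed permutation.* By (11) and (1), the matrix $X-\Sigma_0Y\Sigma_0^{-1}$ has rank at most $4b+2$ and norm at most $7\sqrt N$. Also $\|\Sigma_0Y\Sigma_0^{-1}-Y\|_F\le CNL^{-2}$. Hence
$$\|\Theta^\top W\Theta-\bar W\|_F^2=\|X-Y\|_F^2\le CN^2L^{-4}.$$
Both $\Theta^\top W\Theta$ and $\bar W$ have Frobenius norm $N$, so their inner product is at least $N^2(1-CL^{-4})$. Since $\bar W$ has entries $\pm1$, this gives $f_3(W)\ge N(1-CL^{-4})$. By (10), the entries $Z_{ij}$ of $\Theta^\top W^0\Theta$ satisfy
$$\sum_{i,j}(1-\mathbb E|Z_{ij}|)\le CN^2L^{-4}.\tag{12}$$

Consider any sum $Z=\sum_a\alpha_a\epsilon_a$ of independent uniform signs with $\sum_a\alpha_a^2=1$. By (T4), Hölder's inequality and the Cauchy–Schwarz inequality,
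$$
\begin{aligned}
2\Big(1-\sum_a\alpha_a^4\Big)=\mathbb E(Z^2-1)^2&\le81\big(\mathbb E|Z^2-1|\big)^2\\
&\le81\,\mathbb E(|Z|-1)^2\,\mathbb E(|Z|+1)^2\le648\,(1-\mathbb E|Z|).
\end{aligned}
$$
For $Z_{ij}$, the sum of fourth powers of the coefficients is $\mu_i\mu_j$, where $\mu_i=\sum_a\Theta_{ai}^4\le1$. Thus (12) yields $\sum_i(1-\mu_i)\le CNL^{-4}$.

Column $i$ of $\Theta$ has an entry whose square is at least $\mu_i$. For the columns with $\mu_i>1/2$, these entries lie in distinct rows. Choose a signed permutation $T_0$ that matches their positions and signs. Then $\|(\Theta-T_0)e_i\|^2\le8(1-\mu_i)$ for every $i$, so
$$\|\Theta-T_0\|_F^2\le CNL^{-4}.$$

*Integrality turns the approximation into a rank bound.* Write
$$T-T_0=U(\Sigma-\Sigma_0)V^\top+U(\Sigma_0-I)V^\top+(\Theta-T_0).$$
The first summand has rank at most $2b$. The second has norm at most $1/4$. The third has at most $CNL^{-4}$ singular values above $1/4$. Hence the number $n$ of singular values of $T-T_0$ above $1/2$ is at most $CNL^{-4}$. None of them exceeds $N^2$.

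Let $r=\operatorname{rank}(T-T_0)$. The product of the squares of the nonzero singular values is the sum of the squares of the $r\times r$ minors, which is a positive integer. Therefore $1\le N^{2n}2^{-(r-n)}$, and $r\le CNL^{-3}$. $\square$

### 3.4 Perturbations of small rank

To treat the remaining perturbation, we use the swapping idea of Kahn et al. (1995), which builds on Halász (1977). It compares a row of $Q$ with a sparser random vector. We need the comparison to gain a factor that is exponential in the rank.

The *leverages* of a subspace of $\mathbb R^J$ are the diagonal entries of its orthogonal projector. For $X\in\mathbb Z^{J\times d}$ with rows $x_j$, define
$$\psi(\varphi)=\sum_{j\in J}\big(1-\cos(x_j\varphi)\big),\qquad\Phi_X(t)=\int e^{-t\psi(\varphi)}d\varphi,$$
where the integral is the normalized integral over $(\mathbb R/2\pi\mathbb Z)^d$.

**Lemma 10.** *Suppose that $X$ has rank $d$ and that all leverages of $\operatorname{im}X$ are at most $\kappa\le1/4$. Then $\Phi_X(1/4)\le(4\kappa)^{d/3}\Phi_X(\kappa)$.*

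**Proof.** Let $\ell_j$ be the leverages, so that $\sum_j\ell_j=d$. Let $g$ be the vector with entries $\sin(x_j\varphi)$, so that $\nabla\psi=X^\top g$. The divergence of the vector field $e^{-t\psi}(X^\top X)^{-1}\nabla\psi$ is
$$e^{-t\psi}\Big(\sum_j\ell_j\cos(x_j\varphi)-t\,g^\top X(X^\top X)^{-1}X^\top g\Big)\ge e^{-t\psi}\big(d-\kappa\psi-2t\psi\big).$$
Here we used $\|g\|^2\le2\psi$. The divergence integrates to zero over the torus. Hence $-\Phi_X'(t)\ge\frac d{3t}\Phi_X(t)$ for $t\ge\kappa$. Integration from $\kappa$ to $1/4$ proves the lemma. $\square$

Put $s=\lfloor NL^{-5/4}\rfloor$.

**Proposition 11.** *Typically, the following holds. Let $\Delta\in\mathbb Z^{N\times N}$ have rank at most $NL^{-5/2}$ and entries bounded by $N^2$. Suppose that*
$$Qx\in\operatorname{im}\Delta+\{-2,\dots,2\}^N$$
*for every column $x$ of $\Delta$. Then $\Delta$ has at most $s$ nonzero rows.*

**Proof.** Define the constant $\kappa$ by $(4\kappa)^{1/6}=1/50$, and let $r=\operatorname{rank}\Delta$.

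*Removing large leverages.* The *height* of a rational subspace is the covolume of its lattice of integer points. It is at least one. By Hadamard's inequality, $\operatorname{im}\Delta$ has height at most $N^{3r}$.

Starting from $\operatorname{im}\Delta$, repeatedly delete a coordinate whose leverage $\ell$ exceeds $\kappa$, and project the subspace onto the remaining coordinates. If $\ell<1$, the projection is injective on the subspace and scales volume by $\sqrt{1-\ell}$. The height is then multiplied by at most $\sqrt{1-\kappa}$. If $\ell=1$, the subspace contains the corresponding unit vector. The height is then unchanged and the dimension drops by one.

The process therefore stops after at most $r+6rL/\kappa\le s$ deletions. Let $J$ be the set of remaining coordinates, and let $d=\operatorname{rank}\Delta_J$. If $d=0$, we are done. It remains to show that $d\ge1$ typically occurs for no $\Delta$.

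*The probability for fixed data.* Choose $d$ columns $X$ of $\Delta$ such that $X_J$ has rank $d$. By hypothesis, there is $D\in\{-2,\dots,2\}^{N\times d}$ such that all columns of $(QX-D)_J$ lie in $\operatorname{im}X_J$.

Fix $J$, $X$ and $D$, and choose $J_0\subseteq J$ such that $X_{J_0}$ is invertible. Condition on the rows $Q_{J_0}$. For each $i\in J\setminus J_0$, row $i$ of $QX$ must equal the prescribed vector
$$D_i+X_iX_{J_0}^{-1}(Q_{J_0}X-D_{J_0}).$$
We apply Fourier inversion to the entries $Q_{ij}$ with $j\in J\setminus\{i\}$, using $|1+e^{\mathrm it}|/2\le e^{-(1-\cos t)/4}$. This bounds the probability for row $i$ by $2\Phi_{X_J}(1/4)$, where the factor 2 accounts for the missing index $j=i$.

The rows are independent and $|J|-d\ge N/2$. By Lemma 10, the probability for fixed $J,X,D$ is at most
$$2^N\,50^{-dN}\,\Phi_{X_J}(\kappa)^{|J|-d}.\tag{13}$$

*Summing over $X_J$.* Let $\xi\in\mathbb Z^J$ have independent coordinates, each a difference of two independent Poisson variables of mean $\kappa/2$. By Fourier inversion,
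$$\Phi_{X_J}(\kappa)=\mathbb P(\xi^\top X_J=0)=\max_a\mathbb P(\xi^\top X_J=a).$$
Since $\mathbb E\|\xi^\top X_J\|^2\le\kappa N^6$, we have $\|\xi^\top X_J\|\le N^3$ with probability at least $1/2$. It follows that $\Phi_{X_J}(\kappa)\ge N^{-4d}$.

Let $\rho<1$ be the largest atom of a coordinate of $\xi$. A subspace of codimension $h$ contains $\xi$ with probability at most $\rho^h$, because $h$ coordinates of its elements are determined by the others (Odlyzko, 1988). Choose an integer $h$ with $d\le h\le CdL$ and $\rho^h\le\frac12N^{-4d}$.

Draw $|J|-h$ independent copies of $\xi$, one at a time. With probability at least $(\Phi_{X_J}(\kappa)/2)^{|J|-h}$, they are linearly independent and all orthogonal to $\operatorname{im}X_J$. Whenever they are linearly independent, their orthogonal complement has dimension $h$. It then contains at most $(3N^2)^h$ integer vectors with entries bounded by $N^2$. Summing over all possible $X_J$, we obtain
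$$\sum_{X_J}\Phi_{X_J}(\kappa)^{|J|-d}\le\sum_{X_J}\Phi_{X_J}(\kappa)^{|J|-h}\le2^N(3N^2)^{hd}=2^Ne^{o(dN)}.$$

There are at most $2^N$ choices of $J$, at most $5^{dN}$ choices of $D$, and at most $(3N^2)^{sd}=e^{o(dN)}$ choices of $X_{J^c}$. Both $o(dN)$ terms are uniform in $d\le NL^{-5/2}$. By (13), the total probability is at most
$$\sum_{d\ge1}\Big(\frac{40+o(1)}{50}\Big)^{dN}=o(1).\qquad\square$$

### 3.5 Proof of the main result

We need two more typical properties.

(a) Every row of $Q$ contains a one in a column belonging to $\mathcal I$. This fails with probability at most $N2^{1-k}$.

(b) Let $x$ be a nonzero integer vector with at most $s+1$ nonzero entries, each bounded by $N^2$. If $(Qx)_i\in\{0,1\}$ for all but at most $s$ indices $i$, then $x=e_j$ for some $j$.

To verify (b), fix such an $x$ that is not of the form $e_j$, and an index $i$ outside its support. We claim that $\mathbb P((Qx)_i\in\{0,1\})\le3/4$. If $x=-e_j$, or if some $|x_j|\ge2$, the probability is at most $1/2$. Otherwise $x$ has two entries $\pm1$. Their contribution to $(Qx)_i$ takes three consecutive values with probabilities $\frac14,\frac12,\frac14$, which proves the claim.

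There are $e^{o(N)}$ choices of $x$ and of the exceptional indices. Hence (b) fails with probability at most $e^{o(N)}(3/4)^{N-2s-1}=o(1)$.

**Proposition 12.** *If $Q$ and $\bar Q$ are typical and indistinguishable, then the matrix $T$ in (3) is a permutation matrix.*

**Proof.** By Propositions 7 and 9, we have $T=T_0+\Delta$, where $T_0$ is a signed permutation and $\operatorname{rank}\Delta\le CNL^{-3}$. The entries of $\Delta$ are integers bounded by $N^2$. Moreover,
$$Q\Delta=\Delta\bar Q+(T_0\bar Q-QT_0),$$
and the last summand has entries in $\{-2,\dots,2\}$. By Proposition 11, $\Delta$ has at most $s$ nonzero rows. In particular, each column of $T$ has at most $s+1$ nonzero entries.

Suppose that row $i$ of $\Delta$ is zero. Then row $i$ of $QT=T\bar Q$ is a row of $\bar Q$ multiplied by a sign. By (a) and $TR=R$, this row of $QT$ contains an entry equal to one. The sign is therefore positive, and the row has entries in $\{0,1\}$.

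Every column of $T$ thus satisfies the hypotheses of (b) and is of the form $e_j$. Since $T$ is invertible, it is a permutation matrix. $\square$

**Proof of Theorem 2.** We first keep the assumption that $\mathcal I$ and $\mathcal O$ are disjoint, of sizes $k$ and $k'$. Let $\mathfrak S$ be the group of permutations of the hidden nodes. It acts on $\mathcal Q_N$ and preserves transfer matrices. Let $\mathcal G$ be the union of the orbits of the typical matrices. Then $|\mathcal Q_N\setminus\mathcal G|=o(|\mathcal Q_N|)$. By Proposition 12 and (3), distinct orbits in $\mathcal G$ have distinct transfer matrices.

Consider an orbit in $\mathcal G$ whose elements are not identifiable in $\mathcal Q_N$. Choose another orbit with the same transfer matrix. This second orbit lies outside $\mathcal G$, and distinct orbits in $\mathcal G$ lead to distinct choices.

Each chosen orbit has exactly $|\mathfrak S|$ elements. Indeed, for $\bar Q$ in it, the realization $(\bar Q,R,S)$ is minimal. A permutation that commutes with $\bar Q$ and fixes $R$ must then be the identity, by controllability. It follows that $\mathcal G$ contains at most $|\mathcal Q_N\setminus\mathcal G|$ non-identifiable matrices. The total number of non-identifiable matrices is therefore at most $2|\mathcal Q_N\setminus\mathcal G|=o(|\mathcal Q_N|)$.

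Finally, let $\mathcal I$ and $\mathcal O$ be any sets of size at least $L^{33}$. They contain disjoint subsets of sizes $k$ and $k'$. For almost every $Q$, the realization restricted to these subsets is minimal and identifiable in $\mathcal Q_N$. Suppose that $\bar Q\in\mathcal Q_N$ is indistinguishable from such a $Q$ for the full sets. Then some $T$ satisfies (3) for the full sets, and hence for the subsets. By uniqueness of the transformation for the subsets, $T$ is a permutation. By (3), it fixes every node of $\mathcal I\cup\mathcal O$. By Proposition 1, the conclusion does not depend on $G_0$. $\square$

## 4 Topology identification from finite data

We now turn to Problem 2. The Markov parameters of the network are defined by $F_Q(z)=\sum_{\ell\ge0}M_\ell z^{-\ell-1}$. Methods for computing them from input/output data are reviewed by van Waarde et al. (2019, Sec. 4.1). Let $\nu\ge1$ be the relative degree of $G_0$, and put $m=|\mathcal I|$ and $p=|\mathcal O|$.

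**Theorem 13.**

(i) *Suppose that $m,p\ge(\log N)^{33}$. For a fraction $1-o(1)$ of all $Q\in\mathcal Q_N$, the parameters $M_0,\dots,M_{2N\nu-1}$ determine $Q$ within $\mathcal Q_N$, up to relabeling the hidden nodes.*

(ii) *Let $m,p\ge1$ be arbitrary. If $M_0,\dots,M_{r-1}$ determine at least half of all $Q\in\mathcal Q_N$ in this sense, then $r\ge c\,\nu N/\sqrt{mp\log N}$.*

**Proof.** As a formal series in $z^{-1}$,
$$F_Q(z)=\sum_{j\ge0}G_0(z)^{j+1}SQ^jR.$$
The series $G_0(z)^{j+1}$ starts with a nonzero multiple of $z^{-\nu(j+1)}$. Hence $M_0,\dots,M_{r-1}$ and the matrices $SQ^jR$ with $\nu(j+1)\le r$ determine each other by triangular substitution.

For $r=2N\nu$, we obtain $SQ^jR$ for all $j<2N$. Two realizations of dimension $N$ that agree in these matrices have the same transfer matrix. Statement (i) now follows from Theorem 2.

The entries of $SQ^jR$ are integers between $0$ and $N^j$, and $SR$ is known. The first $r$ Markov parameters therefore take at most $N^{mp(r/\nu)^2}$ values. Each value accounts for at most $N!$ matrices that are determined up to relabeling. Under the hypothesis of (ii),
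$$2^{N^2-N-1}\le N!\,N^{mp(r/\nu)^2}.$$
Taking logarithms proves (ii). $\square$

**Remark 2.** The entries of $SQ^jR$ count walks of length $j$ from excited to measured nodes. Thus almost every directed graph is determined up to isomorphism by the numbers of walks of length less than $2N$ between two fixed sets of $\lceil(\log N)^{33}\rceil$ vertices. The graph can be found from these counts by exhaustive search.

## 5 Conclusions

For a network of identical SISO systems with unknown real weights, identifiability requires exciting all nodes or measuring all nodes. We have shown that if the network is known to be unweighted, then polylogarithmically many excited and measured nodes identify almost every directed graph, up to relabeling. A nuclear norm bound on the state-space transformation takes the place that orthogonality has for undirected networks.

The exponent 33 has not been optimized, and the theorem says nothing about networks of practical size. We do not know whether a bounded number of nodes suffices, or whether the graph can be reconstructed in polynomial time. Sparse directed graphs and directed Laplacian coupling are not covered by our proof.
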